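# On duality theory of moment problems with marginal and conditional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study moment problems on a finite product of measurable spaces. For several possibly overlapping blocks of coordinates the law of the block is prescribed, and conditional moments given the blocks are subject to a cone inclusion. The objective and the moment functions are assumed to be dominated by a sum of integrable functions of the blocks. We show that the problem over densities with respect to a product measure has no duality gap whenever one feasible density is positive almost everywhere. No topology and no interior point are needed. If the spaces are Polish, the blocks cover all coordinates and the moment functions are continuous, the same condition gives duality over all probability measures, for Borel objectives and with the dual inequality holding at every point. Under this positivity condition Kellerer's duality theorem thus extends to overlapping marginals and to one-step martingale constraints in any dimension. For marginal constraints alone, the condition can be dropped exactly when the family of blocks is decomposable. The main tool is a closed range theorem for the adjoint mapping in the topology of convergence in probability.

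**Key words:** Conic linear programs, problem of moments, overlapping marginals, conditional moment constraints, martingale transport, closed range, Lagrange multipliers.

**AMS subject classification:** 49N15, 49Q22, 90C46, 28A35

## 1 Introduction

This paper concerns moment problems with infinitely many constraints, of the form

$$\operatorname*{Max}_{\pi\in\mathcal A}\ \int_\Omega\phi\,d\pi\quad\text{subject to}\quad A\pi-b\in K. \tag{1.1}$$

Here $\Omega=\Omega_1\times\dots\times\Omega_n$ is a product of measurable spaces and $\mathcal E$ is a family of $m\ge1$ subsets of $\{1,\dots,n\}$, called *blocks*. We write $\omega_e\in\Omega_e$ for the coordinates of $\omega$ in $e$, and $\pi_e$ for the corresponding marginal of a measure $\pi$. Each block carries a probability measure $\mu_e$ on $\Omega_e$ and a measurable function $\psi_e:\Omega\to\mathbb R^{p_e}$, $p_e\ge0$. The set $\mathcal A$ consists of the probability measures with $\pi_e=\mu_e$ for all $e\in\mathcal E$, and

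$$A\pi:=\big(\mathbb E_\pi[\psi_e\mid\omega_e]\big)_{e\in\mathcal E}\ \in\ Y:=\prod_{e\in\mathcal E}L_1(\mu_e)^{p_e}.$$

Finally, $b\in Y$, the set $K\subset Y$ is a closed convex cone, and $\phi$ is measurable. Whenever we deal with (1.1) we assume the following.

**(A1)** There are $\mu_e$-integrable functions $w_e:\Omega_e\to[1,\infty)$ such that, with $w(\omega):=\sum_ew_e(\omega_e)$, we have $|\psi_e|\le w$ for all $e$, and $|\phi|$ is bounded by a multiple of $w$.

A *multiplier* is a family $z=(f_e,y_e)_{e\in\mathcal E}$ of measurable functions $f_e:\Omega_e\to\mathbb R$ and $y_e:\Omega_e\to\mathbb R^{p_e}$. It is *admissible* if all $f_e/w_e$ and $y_e$ are bounded and $\langle y,k\rangle\le0$ for every $k\in K$. Put

$$Tz(\omega):=\sum_e\big[f_e(\omega_e)+y_e(\omega_e)\cdot\psi_e(\omega)\big],$$

and, for admissible $z$, put $J(z):=\sum_e\int f_e\,d\mu_e+\langle y,b\rangle$. The Lagrangian dual of (1.1) is

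$$\operatorname*{Min}_{z\ \text{admissible}}\ J(z)\quad\text{subject to}\quad Tz(\omega)\ge\phi(\omega),\ \ \forall\,\omega\in\Omega. \tag{1.2}$$

We call (1.1) and (1.2) problems $(P)$ and $(D)$. Weak duality holds because, for feasible $\pi$ and admissible $z$,

$$\int Tz\,d\pi=J(z)+\langle y,A\pi-b\rangle\le J(z). \tag{1.3}$$

The empty block gives ordinary moment constraints, and one-element blocks give the transport problem. Overlapping blocks describe, for example, $k$-wise independent random variables. The constraint $\mathbb E_\pi[\omega_2-\omega_1\mid\omega_1]=0$ gives martingale transport.

With finitely many constraints, duality holds for measurable data if $b$ is an interior point of the attainable right hand sides (Shapiro [22, Proposition 3.4]). For problems over densities it is then enough to have one positive feasible density (Borwein and Lewis [7]). Neither result applies to (1.1). The marginals range over positive cones of $L_1$ spaces, which have no interior, and with infinitely many constraints a positive feasible density does not in general exclude a gap (Example 3.1).

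Compactness arguments handle continuous data [20],[26], and dual solutions have been obtained under uniform regularity conditions [9],[16]. For Borel objectives, such as the probability of an open set, the basic result is Kellerer's theorem for nonoverlapping marginals [17]. Beiglböck, Nutz and Touzi [5] proved a quasi-sure counterpart for martingale transport on the line. De March [13] extended it to $\mathbb R^d$, in general dimension under an assumption implied by the continuum hypothesis. We know of no general theorem of this kind for overlapping blocks.

We show that one positive feasible density is enough for the whole class (1.1), provided that densities are taken with respect to a product measure. Section 2 proves that $T$ has closed range for convergence in probability under any measure having such a density. Section 3 deduces duality for problems over densities, with measurable data. Section 4 treats $(P)$ itself, for Polish spaces, blocks covering all coordinates, continuous $\psi_e$ and Borel $\phi$. Section 5 determines, for marginal constraints alone, the families of blocks for which no positivity condition is needed. Section 6 gives necessary optimality conditions which remain valid when the laws of the blocks are not prescribed.

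By a *product measure* we mean a product $\lambda=\lambda_1\otimes\dots\otimes\lambda_n$ of probability measures on the spaces $\Omega_i$. Only its null sets matter, so $\sigma$-finite factors are covered as well.

## 2 Range of the adjoint mapping

In this section $a_e:\Omega\to\mathbb R^{q_e}$, $e\in\mathcal E$, are arbitrary measurable functions. For measurable $z_e:\Omega_e\to\mathbb R^{q_e}$ we write

$$Tz(\omega):=\sum_{e\in\mathcal E}z_e(\omega_e)\cdot a_e(\omega). \tag{2.1}$$

The mapping of section 1 corresponds to $a_e=(1,\psi_e)$. For a probability measure $\rho$, let $L_0(\rho)$ be the space of real valued measurable functions, modulo null sets, with convergence in probability.

We shall eliminate the blocks one at a time. Each elimination creates countably many new unknown functions, so we work with the space $E$ of real sequences having finitely many nonzero terms. Every $\zeta\in\mathbb R^{\mathbb N}$ defines a linear functional $\xi\mapsto\zeta\cdot\xi$ on $E$. Measurability of sequence valued functions is understood coordinatewise.

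**Lemma 2.1** *Let $\xi_0,\xi_1,\dots$ be independent identically distributed random elements of $E$. Then almost surely $\xi_0$ is a finite linear combination of $\xi_1,\xi_2,\dots$*

**Proof.** Let $E_r$ be the subspace of sequences supported on the first $r$ coordinates. Among $\xi_0,\dots,\xi_N$, consider those which lie in $E_r$ and outside the span of the other $N$ vectors. They are linearly independent, so there are at most $r$ of them. By symmetry,

$$\mathbb P\big(\xi_0\in E_r\setminus\operatorname{span}\{\xi_1,\dots,\xi_N\}\big)\le r/(N+1).$$

Let $N\to\infty$ and take the union over $r$. ∎

**Theorem 2.1** *Let $\rho$ be a probability measure which is absolutely continuous with respect to a product measure. Then the functions of the form* (2.1) *constitute a closed subspace of $L_0(\rho)$.*

**Proof.** Let $\rho\ll\lambda$, where $\lambda$ is a product measure. Multiplying the coefficients and all functions considered by the indicator of $\{d\rho/d\lambda>0\}$, we reduce to the case $\rho=\lambda$.

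We prove a more general assertion. Let $\mathcal D$ be a family of blocks containing all subsets of each of its members, and let $a_d:\Omega\to E$, $d\in\mathcal D$, be measurable. Let $V$ be the space of functions $\sum_{d\in\mathcal D}z_d(\omega_d)\cdot a_d(\omega)$ with measurable $z_d:\Omega_d\to\mathbb R^{\mathbb N}$. We call this a *space over* $\mathcal D$. The assertion is that if $F_k\in V$ converge $\lambda$-a.e. to a real valued measurable $F$, then $F$ agrees a.e. with an element of $V$. The theorem follows by adding zero coefficients and passing to a.e. convergent subsequences.

We use induction on the number of members of $\mathcal D$. If there are none, then $V=\{0\}$. Otherwise let $e$ be a maximal member and put $\mathcal D':=\mathcal D\setminus\{e\}$. This family again contains all subsets of its members. Write $\omega=(u,v)$, where $u=\omega_e$ and $v$ collects the other coordinates.

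*Step 1: sample points.* There is a sequence $v^1,v^2,\dots$ such that

$$a_e(u,v)\in\operatorname{span}\{a_e(u,v^j):j\ge1\}\quad\text{for a.e. }(u,v), \tag{2.2}$$

$$F_k(u,v^j)\to F(u,v^j)\quad\text{for every }j\text{ and a.e. }u. \tag{2.3}$$

Indeed, draw the $v^j$ independently from the law of $v$ under $\lambda$. Since $u$ and $v$ are independent, Lemma 2.1 applies for each fixed $u$. By Fubini's theorem both properties hold for almost every draw. The events involved are measurable, since they are described by countably many conditions on ranks of finite matrices.

*Step 2: an interpolation operator.* For each $u$ form an algebraic basis of $E$ as follows. Keep every $a_e(u,v^j)$ which is not in the span of its predecessors. Then keep every unit vector which is not in the span of all the $a_e(u,v^j)$ and the earlier unit vectors.

For $\xi\in E$ let $B_j(u)\xi$ be the coefficient of $a_e(u,v^j)$ in the expansion of $\xi$, with $B_j(u):=0$ if the index $j$ was not kept. Each $B_j(u)$ is linear, and for given $u$ and $\xi$ only finitely many $B_j(u)\xi$ are nonzero. The function $u\mapsto B_j(u)\xi$ is measurable, because rank conditions determine which finite set of kept vectors occurs in the expansion, and Cramer's rule then gives the coefficients. Put $\beta_j(\omega):=B_j(u)a_e(\omega)$.

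For any measurable real valued functions $\gamma_j(u)$ we have

$$\sum_j\beta_j(\omega)\gamma_j(u)\in V. \tag{2.4}$$

Indeed, this function equals $z_e(u)\cdot a_e(\omega)$, where $z_e(u)\in\mathbb R^{\mathbb N}$ represents the linear functional $\xi\mapsto\sum_j\gamma_j(u)B_j(u)\xi$.

For a measurable function $G$ define

$$QG(\omega):=\sum_j\beta_j(\omega)\,G(u,v^j).$$

The sum is finite at each point. By (2.4), $QG\in V$ for every $G$. By (2.3), $QF_k\to QF$ a.e. By (2.2), $QG=G$ a.e. whenever $G(\omega)=z_e(u)\cdot a_e(\omega)$.

*Step 3: elimination of $e$.* Let $W$ be the space of all functions

$$\sum_{d\in\mathcal D'}z_d(\omega_d)\cdot a_d(\omega)+\sum_{d\in\mathcal D'}\sum_j g_{d,j}(\omega_{d\cap e})\cdot\beta_j(\omega)\,a_d(u,v^j), \tag{2.5}$$

where $z_d$ and $g_{d,j}$ are arbitrary measurable $\mathbb R^{\mathbb N}$-valued functions. Each $d\cap e$ belongs to $\mathcal D'$. There are countably many scalar unknown functions in (2.5), and at each $\omega$ only finitely many of their coefficients are nonzero. Hence $W$ is a space over $\mathcal D'$. Moreover $W\subset V$, since the double sum has the form (2.4).

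Write $F_k=\sum_{d\in\mathcal D}z^k_d\cdot a_d$. In $F_k-QF_k$ the term of the block $e$ cancels a.e. What remains has the form (2.5), with

$$z_d=z_d^k,\qquad g_{d,j}(\omega_{d\cap e})=-z^k_d(\omega_{d\cap e},v^j_{d\setminus e}).$$

Since $F_k-QF_k\to F-QF$ a.e., the induction hypothesis shows that $F-QF$ agrees a.e. with an element of $W\subset V$. As $QF\in V$, the assertion follows. ∎

**Corollary 2.1** *Let $\rho$ be as in Theorem 2.1, and suppose that $Tz^k$ converges in $L_0(\rho)$. Then there are $\bar z$ and $h^k$ such that $Tz^k=T\bar z+Th^k$ $\rho$-a.e., and $h_e^k\to0$ in $\rho_e$-probability for every $e$.*

**Proof.** The mapping $T:\prod_eL_0(\rho_e)^{q_e}\to L_0(\rho)$ is a continuous linear mapping of complete metrizable topological vector spaces. Its range is closed, so the limit has the form $T\bar z$. By the open mapping theorem, which does not require local convexity [19, Theorem 2.11], $T$ is open onto its range. Hence the null sequence $Tz^k-T\bar z$ is the image of a null sequence. ∎

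For one block, Theorem 2.1 is Stricker's lemma [23]. The case $a_e\equiv1$ was studied by Borwein and Lewis [8] and by Rüschendorf and Thomsen [21], who gave sufficient conditions of absolute continuity type. Closedness can fail for singular $\rho$. Nutz, Wiesel and Zhao [18] treated the coefficients arising from martingale constraints with given marginals. Freezing coordinates at well chosen points is an idea from these works. The use of countably many points and of the space $E$ is what allows arbitrary measurable coefficients together with arbitrary blocks.

## 3 Problems over densities

We return to (1.1), with $a_e=(1,\psi_e)$, and fix a feasible measure $\rho$. Let $(P_\rho)$ be the problem $(P)$ restricted to measures $\pi\ll\rho$. Let $(D_\rho)$ be the problem $(D)$ with the inequality required only $\rho$-a.e.

We regard the four optimal values as functionals $P,D,P_\rho,D_\rho$ of the objective, defined on measurable functions bounded by a multiple of $w$. The functional $D$ also makes sense for nonmeasurable functions. All four are finite by (1.3). They are monotone and sublinear, commute with the addition of constants, and satisfy $P_\rho\le P\le D$ and $P_\rho\le D_\rho\le D$.

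The *thickness* of a set $S\subset\Omega$ is (cf. [17],[24])

$$\tau(S):=\inf\Big\{\sum_e\mu_e(B_e):\ S\subset\bigcup_e\{\omega:\omega_e\in B_e\}\Big\},$$

where the sets $B_e$ are measurable. Note that $D(1_S)\le\tau(S)$. We call $S$ *thin* if it has such a cover with all $\mu_e(B_e)=0$. Countable unions of thin sets are thin.

**Lemma 3.1** *Let measurable functions $g_k$ and $g$ be bounded by one multiple of $w$, and let $\tau(\{g_k\ne g\})\to0$. Then $R(g_k)\to R(g)$ for each of the four functionals $R$. This applies to the truncations $g_k=\max\{-k,\min\{g,k\}\}$.*

**Proof.** If the sets $B_e$ cover $S$ as above, then for every $M>0$

$$w1_S\le\sum_e\big(w_e1_{\{w_e>M\}}+mM\,1_{B_e}\big).$$

Therefore

$$D(w1_S)\le\sum_e\int_{\{w_e>M\}}w_e\,d\mu_e+mM\tau(S). \tag{3.1}$$

Since $|R(g_k)-R(g)|\le D(|g_k-g|)$, the first assertion follows. If $|g|\le Cw$, then $\{|g|>k\}$ is covered by the sets $\{w_e>k/(Cm)\}$, which gives the second. ∎

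The regularity condition of this section is the following.

**(A2)** The feasible measure $\rho$ is absolutely continuous with respect to a product measure.

By *forward convex combinations* of a sequence $x_k$ we mean a sequence $\tilde x_k\in\operatorname{conv}\{x_k,x_{k+1},\dots\}$. Every sequence of nonnegative measurable functions on a probability space has forward convex combinations converging a.e. to a $[0,\infty]$-valued function [12, Lemma A1.1].

**Lemma 3.2** *Suppose that* (A1) *and* (A2) *hold. Let $z^k$ be admissible, with $Tz^k\ge0$ $\rho$-a.e. and $\sup_kJ(z^k)<\infty$. Then there are forward convex combinations $\tilde z^k$ and multipliers $\bar z$, $h^k$ such that*

$$T\tilde z^k=T\bar z+Th^k\quad\rho\text{-a.e.}, \tag{3.2}$$

*$Th^k\to0$ outside a thin set, and $\tau(\{|Th^k|>\varepsilon\})\to0$ for every $\varepsilon>0$.*

**Proof.** Choose $\tilde z^k$ so that $T\tilde z^k$ converges $\rho$-a.e. The limit is finite a.e. by (1.3) and Fatou's lemma. Corollary 2.1 gives (3.2). After passing to a subsequence we have $h^k_e\to0$ $\mu_e$-a.e. for every $e$, so $Th^k\to0$ outside a thin set.

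If all $w_e(\omega_e)\le M$, then all $|a_e(\omega)|\le2mM$. Hence

$$\tau(\{|Th^k|>\varepsilon\})\le\sum_e\Big[\mu_e(w_e>M)+\mu_e\Big(|h_e^k|>\frac{\varepsilon}{2m^2M}\Big)\Big].$$

Let $k\to\infty$ and then $M\to\infty$. ∎

A violation of the dual constraint on a set of small probability may be expensive to repair. Lemma 3.2 confines the violation to a set of small thickness, where it is cheap to repair.

**Theorem 3.1** *Suppose that* (A1) *and* (A2) *hold. Then $\operatorname{val}(P_\rho)=\operatorname{val}(D_\rho)$.*

**Proof.** We first show that $D_\rho(g_k)\uparrow D_\rho(g)$ whenever $0\le g_k\uparrow g\le1$ $\rho$-a.e. Let $\alpha:=\lim_kD_\rho(g_k)$. Choose admissible $z^k$ with $Tz^k\ge g_k$ a.e. and $J(z^k)\le\alpha+1/k$. The combinations $\tilde z^k$ of Lemma 3.2 have the same properties. Passing to the limit in (3.2) gives $T\bar z\ge g$ a.e. Put $S_k:=\{|Th^k|>\varepsilon\}$. Then

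$$g\le T\tilde z^k+\varepsilon+1_{S_k}\quad\rho\text{-a.e.} \tag{3.3}$$

Outside $S_k$ this follows from (3.2), and on $S_k$ from $T\tilde z^k\ge0$ and $g\le1$. Thus $D_\rho(g)\le\alpha+1/k+\varepsilon+\tau(S_k)$, and so $D_\rho(g)=\alpha$.

We now use a standard consequence of the Krein–Šmulian theorem [15, section 4.3]. Let a finite, monotone, sublinear functional on $L_\infty(\rho)$ commute with the addition of constants and be continuous along bounded increasing sequences. Then it is the supremum of the integrals with respect to those probability measures $\pi\ll\rho$ which it majorizes.

Let $\pi$ be such a measure for $D_\rho$. Testing with $\pm1_B(\omega_e)$ gives $\pi\in\mathcal A$. By Lemma 3.1 and dominated convergence, $\int g\,d\pi\le D_\rho(g)$ for all measurable $g$ bounded by a multiple of $w$. For admissible $z=(0,y)$ we obtain

$$\langle y,A\pi\rangle=\int Tz\,d\pi\le D_\rho(Tz)\le\langle y,b\rangle. \tag{3.4}$$

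Since $K$ is a closed convex cone, the bipolar theorem gives $A\pi-b\in K$. So $\pi$ is feasible, and $D_\rho=P_\rho$ on bounded functions. Lemma 3.1 extends this equality to $\phi$. ∎

**Corollary 3.1** *Suppose that* (A1) *holds. Restrict $(P)$ to measures with a density with respect to a given product measure $\lambda$, and suppose that this problem is consistent. Then, up to null sets, there is a largest set $S$ on which a feasible density can be positive, and the optimal value equals*

$$\inf\{J(z):\ z\text{ admissible},\ Tz\ge\phi\ \ \lambda\text{-a.e. on }S\}.$$

*In particular, the Lagrangian dual has no gap if some feasible density is positive $\lambda$-a.e.*

**Proof.** Countable convex combinations of feasible densities are feasible, because $A$ is bounded on $\mathcal A$ and $K$ is closed. Hence some feasible $\rho\ll\lambda$ maximizes $\lambda(d\rho/d\lambda>0)$. It dominates every other feasible $\pi\ll\lambda$, and Theorem 3.1 applies. ∎

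The use of convex combinations and of the Krein–Šmulian theorem comes from arbitrage theory [12]. The next example shows that (A2) cannot be omitted. It builds on the familiar device of a shift which almost preserves the marginals (cf. [4]).

**Example 3.1** Let $\Omega_1=\Omega_2=\prod_{k\ge1}\{0,\dots,k\}$, and let $\gamma$ be the product of the uniform distributions. Let $\Omega_3=\{0,1,2,\dots\}$. Denote by $\theta_k$ the map adding one, modulo $k+1$, to the $k$-th coordinate, and by $\theta_0$ the identity.

Take $x$ with law $\gamma$ and an independent $\kappa$ with $\mathbb P(\kappa=k)=2^{-k-1}$, $k\ge0$. Put $t:=\kappa$ if $\kappa\ge1$ and $x_\kappa=\kappa$, and $t:=0$ otherwise. Let $\rho$ be the law of $(x,\theta_\kappa x,t)$. We prescribe its three marginals and take $\phi:=1_{\{\omega_1\ne\omega_2\}}$. Note that $\kappa$ is $\rho$-a.e. a function of $\omega$.

The $k$-th coordinate of $\omega_2$ minus that of $\omega_1$ equals $1_{\{\kappa=k\}}-(k+1)1_{\{t=k\}}$ a.e. Hence every feasible $\pi\ll\rho$ satisfies $\pi(\kappa=k)=(k+1)\rho(t=k)=2^{-k-1}$ for $k\ge1$. So $\operatorname{val}(P_\rho)=1/2$.

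Now let integrable $f_1,f_2,f_3$ satisfy the dual inequality $\rho$-a.e. Then $f_1(x)+f_2(\theta_kx)+f_3(0)\ge1$ for $\gamma$-a.e. $x$ with $x_k\ne k$. Integrating over this set and letting $k\to\infty$ gives

$$\int f_1\,d\gamma+\int f_2\,d\gamma+f_3(0)\ge1.$$

The left hand side is the conditional mean of $f_1+f_2+f_3$ given $\kappa=0$. On $\{\kappa\ge1\}$ that sum is at least one. Hence $\operatorname{val}(D_\rho)=1$, although the constant density is feasible.

## 4 Problems over all measures

We now consider $(P)$ and $(D)$. Feasible measures may be singular, and $\phi$ may be concentrated on a set which no density charges. We use two assumptions.

**(B1)** The spaces $\Omega_i$ are Polish, with their Borel sigma algebras, the blocks cover $\{1,\dots,n\}$, and the functions $\psi_e$ are continuous.

**(B2)** Some feasible measure $\rho$ is equivalent to a product measure $\lambda$.

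No continuity is required of $\phi$, $b$ or $w$. Following Kellerer [17], we first reduce duality to a monotone convergence property of $D$.

**Proposition 4.1** *Suppose that* (A1) *and* (B1) *hold and that $(P)$ is consistent. Suppose also that*

$$D(g_k)\uparrow D(g)\quad\text{for all functions }0\le g_k\uparrow g\le1\text{ on }\Omega. \tag{4.1}$$

*Then $\operatorname{val}(P)=\operatorname{val}(D)$.*

**Proof.** Let $C_b$ be the space of bounded continuous functions on $\Omega$. Let $\Pi$ be the set of probability measures $\pi$ with $\int g\,d\pi\le D(g)$ for all $g\in C_b$. It is weakly closed and contains all feasible measures. Testing with continuous functions of one block gives $\Pi\subset\mathcal A$. Since the blocks cover all coordinates, there are compact sets whose complements have arbitrarily small thickness. Hence $\Pi$ is tight and weakly compact.

Let us check that every $\pi\in\Pi$ is feasible. Let $z=(0,y)$ be admissible. By the theorems of Lusin and Tietze there are uniformly bounded continuous $y_e^k$ with $\mu_e(y_e^k\ne y_e)\to0$. Let $g_k\in C_b$ be the truncation of $\sum_ey^k_e\cdot\psi_e$ at level $k$. These functions are bounded by one multiple of $w$, and $\tau(\{g_k\ne Tz\})\to0$. By Lemma 3.1 and dominated convergence,

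$$\int Tz\,d\pi\le D(Tz)\le\langle y,b\rangle.$$

As in (3.4), it follows that $\pi$ is feasible.

Given $g\in C_b$, the Hahn–Banach theorem provides a linear functional $\ell\le D$ on $C_b$ with $\ell(g)=D(g)$. It is positive and $\ell(1)=1$. By Dini's theorem on the compact sets just mentioned, $\ell(g_k)\to0$ whenever $g_k\downarrow0$ in $C_b$. The Daniell–Stone theorem then represents $\ell$ by a measure in $\Pi$. Thus $P=D$ on $C_b$.

By compactness of $\Pi$, the functional $P$ is continuous along decreasing sequences of $[0,1]$-valued upper semicontinuous functions. Each such function is a decreasing limit of continuous ones. Therefore $P=D$ on this class, and $D$ has the same continuity property.

We now apply Choquet's capacitability theorem in functional form [10],[17]. Consider a monotone functional on all $[0,1]$-valued functions on a Polish space, which is continuous along increasing sequences and along decreasing sequences of upper semicontinuous functions. Its value at a Borel function is then the supremum of its values at upper semicontinuous minorants. Hence, for Borel $g$ with values in $[0,1]$,

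$$D(g)=\sup\{P(u):\ 0\le u\le g,\ u\text{ upper semicontinuous}\}\le P(g).$$

Rescaling and Lemma 3.1 complete the proof. ∎

To verify (4.1) we must pass from relations holding almost everywhere to relations holding outside a thin set. We use density points, as in the analytic proof of the hypergraph removal lemma [14].

**Lemma 4.1** *Suppose that* (B1) *and* (B2) *hold. Let $z$ be any multiplier and $g$ a continuous function. If $Tz\ge g$ $\rho$-a.e., then $Tz\ge g$ outside a thin set.*

**Proof.** For each $i$ choose a refining sequence of countable Borel partitions of $\Omega_i$ whose mesh tends to zero. Let $C_k(\omega)$ and $C_k(\omega_e)$ be the product cells of level $k$ containing $\omega$ and $\omega_e$. Write $z_e=(f_e,y_e)$.

Apply the martingale convergence theorem to the indicators of $\{z_e\in U\}$, with $U$ in a countable base. We obtain a $\lambda_e$-null set $N_e$ such that, for $\omega_e\notin N_e$, all cells $C_k(\omega_e)$ have positive measure and

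$$\lambda_e\big(z_e\in U\mid C_k(\omega_e)\big)\to1\quad\text{for every neighborhood }U\text{ of }z_e(\omega_e). \tag{4.2}$$

Since $\mu_e\ll\lambda_e$, the set $N:=\bigcup_e\{\omega_e\in N_e\}$ is thin.

Suppose that $\omega\notin N$ and $Tz(\omega)<g(\omega)$. By continuity of $g$ and the $\psi_e$, there are neighborhoods $U_e$ of $z_e(\omega_e)$ such that, for large $k$, we have $Tz<g$ on the set

$$\{\omega'\in C_k(\omega):\ z_e(\omega'_e)\in U_e\text{ for all }e\}. \tag{4.3}$$

The cell $C_k(\omega)$ has positive measure because the blocks cover all coordinates. The $e$-marginal of $\lambda(\cdot\mid C_k(\omega))$ is $\lambda_e(\cdot\mid C_k(\omega_e))$. By (4.2), the set (4.3) has positive $\lambda$-measure for large $k$. It then has positive $\rho$-measure, a contradiction. ∎

**Theorem 4.1** *Suppose that* (A1), (B1) *and* (B2) *hold.*

(i) *We have $\operatorname{val}(P)=\operatorname{val}(D)$.*

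(ii) *If $K=\{0\}$, there is a multiplier $\bar z$, not necessarily integrable, such that $T\bar z\ge\phi$ outside a thin set and $\int T\bar z\,d\pi\le\operatorname{val}(P)$ for every feasible $\pi$. In particular, every optimal solution of $(P)$ is concentrated on $\{T\bar z=\phi\}$.*

**Proof.** (i) We verify (4.1). Let $\alpha:=\lim_kD(g_k)$, and choose admissible $z^k$ with $Tz^k\ge g_k$ everywhere and $J(z^k)\le\alpha+1/k$. Take $\tilde z^k$, $\bar z$ and $h^k$ from Lemma 3.2.

Apply Lemma 4.1 to the multipliers $\pm(\tilde z^k-\bar z-h^k)$ and the zero function. We find a thin set $N$ outside which all the identities (3.2) hold and $Th^k\to0$. Thus $T\bar z\ge g$ outside $N$. With $S_k:=\{|Th^k|>\varepsilon\}$ we get, as in (3.3),

$$g\le T\tilde z^k+\varepsilon+1_{S_k\cup N}\quad\text{everywhere on }\Omega.$$

Hence $D(g)\le\alpha+1/k+\varepsilon+\tau(S_k)$, which gives $D(g)=\alpha$. Measurability of $g_k$ was not used. Proposition 4.1 now applies.

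(ii) After adding a multiple of $w$ we may assume that $\phi\ge0$. Apply the same construction to a minimizing sequence $z^k$ of $(D)$. Then $T\tilde z^k\to T\bar z$ outside a thin set, which is null for every feasible $\pi$. The assertion follows from (1.3), Fatou's lemma and (i). ∎

For one-element blocks and no conditional constraints, (B2) holds with $\rho$ the product of the marginals. Part (i) is then Kellerer's theorem for objectives satisfying (A1). Theorem 3.1 and Lemma 4.1 also show that singular feasible measures can be approximated without violating any constraint.

**Corollary 4.1** *Under* (A1), (B1) *and* (B2), *the feasible measures equivalent to $\lambda$ are weakly dense in the feasible set of $(P)$.*

**Proof.** Let $g\in C_b$, and let $z$ be admissible with $Tz\ge g$ $\rho$-a.e. By Lemma 4.1, $g\le Tz+Cw1_N$ for a constant $C$ and a thin set $N$. By (3.1), $D(g)\le J(z)$. Hence $P(g)\le D(g)=D_\rho(g)=P_\rho(g)$. By separation, the feasible measures $\pi\ll\rho$ are weakly dense. It remains to mix them with a small multiple of $\rho$. ∎

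Taking the blocks $\{1\}$ and $\{2\}$, with $\psi_{\{1\}}(\omega)=\omega_2-\omega_1$, we obtain the following from Theorem 4.1.

**Corollary 4.2** *Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$ with finite first moments which have a martingale coupling equivalent to $\mu\otimes\nu$. Let $\phi$ be Borel and of at most linear growth. Then the supremum of $\int\phi\,d\pi$ over all martingale couplings equals the infimum of $\int f\,d\mu+\int g\,d\nu$ over Borel $f,g$ of at most linear growth and bounded Borel $h$ such that*

$$f(x)+g(y)+h(x)\cdot(y-x)\ge\phi(x,y),\quad\forall\,x,y\in\mathbb R^d.$$

For marginals with finite second moments the hypothesis describes the irreducible case [1]. In contrast with [5] and [13], the corollary does not treat reducible pairs, for which pointwise duality can fail [5]. On the other hand, it holds in every dimension, with ordinary integrals and without additional set theoretic axioms.

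## 5 Overlapping marginals

In this section there are no conditional constraints. The spaces are Polish, the blocks cover $\{1,\dots,n\}$, the objective is bounded and Borel, and $w_e\equiv1$. The equality $\operatorname{val}(P)=\operatorname{val}(D)$ reads

$$\sup_{\pi\in\mathcal A}\int\phi\,d\pi=\inf\Big\{\sum_e\int f_e\,d\mu_e:\ f_e\text{ bounded Borel},\ \sum_ef_e(\omega_e)\ge\phi(\omega)\ \ \forall\,\omega\Big\}. \tag{5.1}$$

Theorem 4.1 gives the following.

**Corollary 5.1** *For every family of blocks,* (5.1) *holds if the $\mu_e$ are the marginals of a measure equivalent to a product measure.*

This covers $k$-wise independent variables with arbitrary individual laws, and the marginals of any almost everywhere positive density on $\mathbb R^n$.

We now ask when no condition on the marginals is needed. The family $\mathcal E$ is *decomposable* if it can be ordered as $e_1,\dots,e_m$ so that, for each $j\ge2$, the set $e_j\cap(e_1\cup\dots\cup e_{j-1})$ is contained in one earlier block. Join two coordinates by an edge if they lie in a common block. By [3], $\mathcal E$ is decomposable iff every clique of this graph lies in a block and the graph has no chordless cycle of length at least four.

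**Theorem 5.1** *If $\mathcal E$ is decomposable, then* (5.1) *holds whenever $\mathcal A\neq\emptyset$. If it is not, there are marginals on $\Omega=[0,1]^n$ with $\mathcal A\neq\emptyset$, and an indicator $\phi$ of an open set, for which the left hand side of* (5.1) *is $0$ and the right hand side is $1$. The gap remains if integrable $f_e$ are allowed.*

**Proof.** Let $\mathcal E$ be decomposable. We claim that if $f_{e_1},\dots,f_{e_m}$ are bounded and lower semianalytic and their sum is nonnegative, then the same sum can be written with nonnegative, bounded, universally measurable terms. This is trivial for $m=1$. For $m\ge2$ let $s:=e_m\cap(e_1\cup\dots\cup e_{m-1})\subset e_i$, where $i<m$, and put

$$u(\omega_s):=\inf_{\omega_{e_m\setminus s}}f_{e_m}(\omega_{e_m}).$$

Then $f_{e_m}-u\ge0$. The coordinates in $e_m\setminus s$ occur in no other block, so $u+\sum_{j<m}f_{e_j}\ge0$. Partial infima and sums of bounded lower semianalytic functions are lower semianalytic, and such functions are universally measurable [6, section 7.7]. We add $u$ to $f_{e_i}$ and conclude by induction.

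Now let $0\le g_k\uparrow g\le1$ and $\alpha:=\lim_kD(g_k)$. Choose bounded Borel $f_e^k$ with $\sum_ef^k_e\ge g_k$ and cost at most $\alpha+1/k$. Rewrite the sum with nonnegative terms. The cost does not change, since it is the integral of the sum with respect to any $\pi\in\mathcal A$. Truncate the terms at one and replace them by Borel majorants which agree with them $\mu_e$-a.e. We may thus assume that $0\le f_e^k\le1$.

After taking forward convex combinations once for each block, every sequence $f_e^k$ converges $\mu_e$-a.e. The functions $f_e:=\limsup_kf_e^k$ satisfy $\sum_ef_e\ge g$ everywhere and have cost at most $\alpha$. This proves (4.1), and (5.1) follows by Proposition 4.1.

Suppose next that some clique $I$ lies in no block. Then $r:=|I|\ge3$. Let $\xi$ be uniformly distributed on the simplex $\{\xi\in[0,1]^I:\sum_i\xi_i=1\}$, set the other coordinates to zero, and let $\mu_e$ be the resulting marginals. Let $\phi$ be the indicator of $\{\sum_{i\in I}\omega_i\ne1\}$. The function $(\sum_{i\in I}\omega_i-1)^2$ is a sum of functions of pairs from $I$, and each pair lies in a block. Its integral is therefore zero for every $\pi\in\mathcal A$, so the left hand side of (5.1) is zero.

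For $0<t<1$ the vector $t\xi$ lies in $\{\phi=1\}$. Any $r-1$ coordinates of $\xi$ are uniformly distributed on a full dimensional simplex $\Sigma$, and the same coordinates of $t\xi$ are uniformly distributed on $t\Sigma\subset\Sigma$. Each block involves at most $r-1$ coordinates of $\xi$. Hence, for every $\mu_e$-integrable $f_e$, the mean of $f_e$ under the law of $t\xi$ tends to $\int f_e\,d\mu_e$ as $t\uparrow1$. Every dual feasible family thus has cost at least one, and the constant function one has cost exactly one.

Finally, suppose that there is a chordless cycle $i_1,\dots,i_r$ with $r\ge4$. Take $(\xi_1,\xi_2,\xi_3)$ uniform on the simplex and put

$$\omega_{i_1}=\xi_1,\qquad\omega_{i_2}=\xi_2,\qquad\omega_{i_3}=\dots=\omega_{i_r}=\xi_3,$$

with all other coordinates zero. Under any measure with the same block marginals we have $\omega_{i_3}=\dots=\omega_{i_r}$ a.e. So the three pair laws of $(\omega_{i_1},\omega_{i_2},\omega_{i_3})$ are those of $\xi$. A block meets the cycle in at most two vertices. The preceding argument therefore applies to the indicator of $\{\omega_{i_1}+\omega_{i_2}+\omega_{i_3}\ne1\}$. ∎

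Once the terms are nonnegative, the argument in the decomposable case is Kellerer's. Decomposability is also Vorob'ev's condition [25] for pairwise consistent marginals to have a common extension. Finiteness of the family of blocks matters, since for countable products a gap can occur even without overlaps [2].

## 6 Lagrange multipliers

In sections 3–5 the law of every block was prescribed. This excludes, for instance, martingale constraints over several periods when only the law at each date is given. Theorem 2.1 still yields multipliers for such problems.

We drop (A1) and return to arbitrary measurable spaces and coefficients $a_e$, with $T$ as in (2.1). Let $\nu_e$ be finite $\mathbb R^{q_e}$-valued measures on $\Omega_e$. Let $\mathcal C$ be the set of probability measures $\pi$ for which all $a_e$ are integrable and

$$\int_{\{\omega_e\in B\}}a_e\,d\pi=\nu_e(B)\quad\text{for all }e\in\mathcal E\text{ and all measurable }B\subset\Omega_e. \tag{6.1}$$

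A component of $a_e$ equal to one prescribes a marginal. A component of $\nu_e$ equal to zero makes a conditional moment vanish.

Let $V_0$ be the space of functions $Tz-\sum_e\int z_e\cdot d\nu_e$ with bounded $z$. A probability measure integrating all $a_e$ belongs to $\mathcal C$ iff it annihilates $V_0$. Theorem 2.1 also applies to the functions $c+Tz$, $c\in\mathbb R$, since constants can be assigned to the empty block.

**Proposition 6.1** *Let $\rho\in\mathcal C$ be absolutely continuous with respect to a product measure, and let $\phi$ be $\rho$-integrable. Suppose that $\bar\pi$ maximizes $\int\phi\,d\pi$ over those $\pi\in\mathcal C$, $\pi\ll\rho$, for which $\phi$ is integrable. Then there are $c\in\mathbb R$ and measurable $z$ such that $c+Tz\ge\phi$ $\rho$-a.e., with equality $\bar\pi$-a.e.*

**Proof.** Put $\sigma:=(\rho+\bar\pi)/2$ and $\alpha:=\int\phi\,d\bar\pi$. Let $h\in L_\infty(\sigma)$ be nonpositive as a functional on the cone $V_0-L_1^+(\sigma)$. Then $h\ge0$ and $h$ annihilates $V_0$. So $h\sigma$ is a nonnegative multiple of a feasible measure, and $\int(\phi-\alpha)h\,d\sigma\le0$.

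By the bipolar theorem there are $F_k\in V_0$ and $G_k\ge0$ with $F_k-G_k\to\phi-\alpha$ in $L_1(\sigma)$. Both $\rho$ and $\bar\pi$ annihilate $V_0$ and are at most $2\sigma$. Hence $\int G_k\,d\rho$ is bounded and $\int G_k\,d\bar\pi\to0$.

Passing to forward convex combinations, we may assume that $G_k\to G$ $\rho$-a.e. By Fatou's lemma, $G$ is finite $\rho$-a.e. and vanishes $\bar\pi$-a.e. Then $\alpha+F_k\to\phi+G$ in $L_0(\rho)$, and Theorem 2.1 shows that $\phi+G=c+Tz$ a.e. ∎

**Proposition 6.2** *Let the probability measure $\eta$ be absolutely continuous with respect to a product measure. Suppose that $\bar\pi$ minimizes the relative entropy $\int\log(d\pi/d\eta)\,d\pi$ over $\pi\in\mathcal C$, $\pi\ll\eta$, and that the minimum is finite. Then there are $c\in\mathbb R$ and measurable $z$ such that*

$$\frac{d\bar\pi}{d\eta}(\omega)=\exp\Big(c+\sum_ez_e(\omega_e)\cdot a_e(\omega)\Big)\quad\bar\pi\text{-a.e.}$$

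**Proof.** The function $L:=\log(d\bar\pi/d\eta)$ belongs to $L_1(\bar\pi)$. Let $h\in L_\infty(\bar\pi)$ annihilate $\mathbb R+V_0$. Then $(1+th)\bar\pi\in\mathcal C$ for small $|t|$. Differentiating the entropy at $t=0$ gives $\int hL\,d\bar\pi=0$. By the Hahn–Banach theorem, $L$ lies in the closure of $\mathbb R+V_0$ in $L_1(\bar\pi)$. It remains to apply Theorem 2.1 with $\rho=\bar\pi$. ∎

That $L$ lies in this closure is due to Csiszár [11]. Identifying the elements of the closure is the problem studied, for particular constraints, in [8],[18] and [21]. Proposition 6.2 does so for every system (6.1), as long as $\eta$ has a density with respect to a product measure. The multipliers in Theorem 4.1(ii) and in this section need not be integrable, and we assert the corresponding optimality conditions only as necessary ones.
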